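# SUFFICIENT-DECREASE STEP SIZES CANNOT MATCH FISTA ON RANDOM ORTHONORMAL SENSING PROBLEMS WITH SMALL REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shen and Wang observed that their self-adaptive projection and contraction method slows down when the regularization parameter $\tau$ is small, and they asked how its step size could be chosen better. We prove an average-case limit on such improvements. A sparse signal with nonzero entries $\pm1$ is measured without noise by a uniformly random matrix with orthonormal rows. The numbers of rows and of nonzeros are proportional to the dimension $n$, and the signal is sufficiently sparse. Let $\tau$ be small and $n\ge\tau^{-10}$. With high probability, every run of iterative shrinkage that starts at zero, keeps $\tau$ fixed and satisfies a fixed sufficient decrease condition is essentially no more accurate than the least-norm solution after $\tau^{-0.501}$ iterations. This holds even for step sizes chosen with full knowledge of the instance. On the same instance, FISTA reaches any fixed accuracy in $O(\tau^{-1/2})$ iterations.

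**Key words:** *projection and contraction method, iterative shrinkage thresholding, step size, average-case lower bound, compressed sensing*

**Mathematics Subject Classification:** *65K05, 90C25, 90C60, 60B20*

## 1 Introduction

### 1.1 The Model

We study the problem

$$\min_{x\in\mathbb R^n}\ \phi(x)=\tau\|x\|_1+\tfrac12\|Ax-b\|_2^2 \tag{1.1}$$

and the iteration

$$x^0=0,\qquad x^{k+1}=\mathcal S_{\tau/r^k}\Big(x^k-\frac1{r^k}A^T(Ax^k-b)\Big),\qquad r^k>0, \tag{1.2}$$

where $\mathcal S_h$ is soft thresholding at level $h$. For fixed $\delta\in(0,1)$, we call (1.2) a *descent run* if

$$\phi(x^{k+1})\le\phi(x^k)-\delta r^k\|x^{k+1}-x^k\|_2^2\quad\text{for all }k. \tag{1.3}$$

The Self-Adaptive Projection and Contraction (SA-PC) method of Shen and Wang [18] accepts $r^k$ when

$$\|A(x^{k+1}-x^k)\|_2^2\le2(1-\delta)r^k\|x^{k+1}-x^k\|_2^2.$$

By [18, Theorem 3.2], this test implies (1.3), however $r^k$ is proposed. ISTA with backtracking [4] and monotone SpaRSA [20] also produce descent runs.

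### 1.2 Application Background

In Compressive Sensing (CS), $b=A\bar x$ for a sparse signal $\bar x$, and accurate recovery requires a small $\tau$. Shen and Wang identify this regime as a drawback of their method, and they leave the better choice of $r^k$ as an open question. The usual remedies change the algorithm. One is continuation in $\tau$ [11, 21]. Another is momentum, as in FISTA [4], which performed best for small $\tau$ in the experiments of Loris [14]. We ask whether a better choice of $r^k$ can compete with FISTA.

We use the noiseless version of the test ensemble of [9]. Fix $\rho,\kappa\in(0,1)$.

- The matrix $A$ is obtained by orthonormalizing $m=\lfloor\rho n\rfloor$ independent standard Gaussian rows.
- The signal $\bar x\in\{0,\pm1\}^n$ is fixed and has $\lfloor\kappa n\rfloor$ nonzeros, and $b=A\bar x$.

The least-norm solution $x^\dagger=A^Tb$ has relative error close to $\sqrt{1-\rho}$.

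### 1.3 Earlier Bounds for Step Size Rules

Step sizes alone can accelerate gradient descent [1] and proximal gradient descent [5]. For schedules fixed in advance, worst-case lower bounds were proved by Ma and Chen [15] and Ye and Liu [22], and in sharp form by Jeong and Hong [12]. Their hard function depends on the schedule. Divilkovskiy [8] showed that adaptive rules can beat the optimal exponent for fixed schedules, so those bounds do not settle the question for a method like SA-PC.

For random instances, Paquette et al. [16] analyze least squares without the $\ell_1$ term. Celentano, Montanari and Wu [7] bound the estimation error of a class of first-order methods that includes momentum. We know of no earlier average-case separation between descent runs and FISTA.

### 1.4 The Main Result

**Theorem 1.1.** *Fix $\rho,\kappa,\delta\in(0,1)$. There are $\tau_0,c>0$ such that, for $0<\tau\le\tau_0$ and $n\ge\tau^{-10}$, the following holds with probability at least $1-e^{-\sqrt n}$ in the ensemble above. If $\bar x$ minimizes $\|x\|_1$ subject to $Ax=b$, then every descent run satisfies, for all $1\le K\le\tau^{-0.501}$,*

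$$\min_{k<K}r^k\ge c\sqrt\tau,\qquad \sum_{k<K}\frac\tau{r^k}<\tau^{0.001},\qquad \frac{\|x^K-\bar x\|_2}{\|\bar x\|_2}\ge\sqrt{1-\rho}-o(1).$$

*Here $o(1)$ tends to zero with $\tau$, uniformly in $n$ and in the run.*

One event covers all runs. The step sizes may therefore depend on $A$ and $\bar x$ in any way, and rejected trials are not counted. For small $\kappa$, the condition on $\bar x$ holds with high probability, and FISTA has relative error $O(\tau^{0.002})$ after $\lfloor\tau^{-0.501}\rfloor$ iterations (Corollary 4.1).

The proof has two parts. A long step with threshold $h=\tau/r^k$ drives a fraction at least $ch$ of the components to or past zero for the first time. This creates a residual of size at least $ch^{3/2}$ per component, and descent forces $h=O(\sqrt\tau)$. This first part gives the exponent $1/2$ of FISTA. The second part shows that the same residual pushes components that were already zero away from zero. Polynomially many steps are then needed before another step of this length is accepted.

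Section 2 collects the tools, and Section 3 proves the theorem. Section 4 makes the comparison with FISTA, and Section 5 discusses the limits of the result.

## 2 Preliminaries

From now on, inner products and norms on $\mathbb R^n$ are normalized:

$$\langle u,v\rangle=\tfrac1n\textstyle\sum_i u_iv_i,\qquad\|v\|^2=\langle v,v\rangle,\qquad\|v\|_1=\tfrac1n\sum_i|v_i|.$$

We also divide $\phi$ by $n$, which preserves (1.3). For an index set $I$, $|I|$ is its cardinality divided by $n$, and $v_I$ is $v$ set to zero outside $I$. For a coefficient vector $\omega$, $|\omega|$ is the usual Euclidean norm. We put $\operatorname{sign}0=1$.

Constants $c,C>0$ depend only on $\rho,\kappa,\delta$, and $\tau$ is always sufficiently small. For vectors, $O(\cdot)$ and $o(\cdot)$ refer to the norm unless stated otherwise.

Let $P=A^TA$, a uniformly random orthogonal projector of rank $m$, and let $Q=I-P$. Put $T=\tau^{0.001}$, $\ell=\log(1/\tau)$, and

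$$\alpha_k=1/r^k,\qquad h_k=\tau\alpha_k,\qquad T_k=\sum_{p<k}h_p,\qquad\pi_{j,k}=\prod_{j\le p<k}(1-\alpha_p).$$

With $y^k=P(\bar x-x^k)/\tau$, the iteration reads

$$x^{k+1}=x^k+h_k(y^k-s^{k+1}),\qquad s^{k+1}=\operatorname{clip}(y^k+x^k/h_k). \tag{2.1}$$

Here clip is the projection onto $[-1,1]^n$, so $s^{k+1}_i\in\partial|x^{k+1}_i|$. Define $z^0=\bar x/\tau$ and $z^{k+1}=z^k+\alpha_k(s^{k+1}-z^k)$. By induction,

$$y^k=Pz^k,\qquad\hat x^k:=x^k+\tau y^k=x^\dagger-Q\sum_{p<k}h_ps^{p+1}. \tag{2.2}$$

Thus $\hat x^k$ is the projection of $x^k$ onto $\{Ax=b\}$.

### 2.1 Short and Long Steps

Call step $k$ *short* if $\alpha_k\le2-\delta/2$, and *long* otherwise. Call a sequence $(\alpha_0,\dots,\alpha_{K-1})$ *admissible* if $K\le\tau^{-0.501}$, $T_{K-1}\le2T$, and every long step satisfies

$$\|y^k-Ps^{k+1}\|\le C\alpha_k^{-1/2},\qquad\langle x^\dagger+h_ky^k,x^\dagger\rangle\ge c(1+h_k). \tag{2.3}$$

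The constants in (2.3) are fixed by the next lemma.

**Lemma 2.1.** *There is a deterministic family of at most $\exp(\tau^{-2})$ step sequences with the following property. Suppose that $\bar x$ minimizes $\|x\|_1$ on $\{Ax=b\}$, and that a descent run has $T_{K-1}\le T$ with $K\le\tau^{-0.501}$. Then the family contains an admissible sequence $\tilde\alpha$ of length $K$ with $\tilde\alpha_k\ge\min(\alpha_k,\tau^{-2})$.*

*Proof.* We first verify (2.3) for each step of the run with $\alpha_k>2-\delta$. Let $d=x^{k+1}-x^k$ and $X=\|y^k-Ps^{k+1}\|$. Expanding (1.3) and using $\tau y^k=d/\alpha_k+\tau s^{k+1}$ gives

$$\tfrac12\|Pd\|^2\le(1-\delta)\|d\|^2/\alpha_k+2\tau\|d\|.$$

Since $\|Pd\|=h_kX$ and $\|d\|\le h_k(X+1)$, we obtain

$$\tfrac12\alpha_kX^2\le(1-\delta)(X+1)^2+2(X+1).$$

Hence $X\le C$, and then $\alpha_kX^2\le C$.

It follows that $\|y^k\|\le C$, $x^k=x^\dagger+O(T)$ and $\phi(x^{k+1})\le\phi(x^k)\le C\tau$. Therefore $\hat x^{k+1}=x^{k+1}+O(\sqrt\tau)$. Since $\|\hat x^{k+1}\|_1\ge\|\bar x\|_1$, we have $\|x^{k+1}\|\ge\|x^{k+1}\|_1\ge c$.

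The vector $w=x^\dagger+h_ky^k$ lies in the range of $P$ and equals $x^{k+1}+h_ks^{k+1}+O(T)$. Thus

$$\langle w,x^\dagger\rangle=\langle w,\hat x^{k+1}\rangle\ge\|x^{k+1}\|^2+h_k\|x^{k+1}\|_1-CT\|x^{k+1}\|-C(1+h_k)\sqrt\tau\ge c(1+h_k).$$

Only the last step can exceed $\tau^{-2}$. If it does, replace it by $\tau^{-2}$. This changes $s^K$ and $w/(1+h_{K-1})$ by $O(\tau)$, so (2.3) persists with other constants.

Finally, round each step up to a multiple of $\zeta=\tau^{3K+10}$. The errors in the iterates satisfy $e_{k+1}\le\tau^{-3}e_k+C\zeta$, so they are at most $\tau^{10}$. This again preserves (2.3), and steps of size at most $2-\delta$ remain short. The number of possible sequences is at most $\exp(C\tau^{-1.002}\ell)$. □

For a long step of an admissible sequence, (2.3) gives

$$\|y^k\|\le C,\qquad\tau\|y^{k+1}\|\le C\sqrt{\tau h_k}. \tag{2.4}$$

**Lemma 2.2.** *Let steps $j,\dots,k-1$ be short, where $j<k$, and put $\pi=\pi_{j,k}$. Then $|\pi|<1$ and*

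$$z^k=\pi z^j+O(1)\ \text{componentwise},\qquad y^k=\pi y^j+O(1),\qquad x^k=\pi x^j+(1-\pi)\big(\hat x^k+O(\tau)\big).$$

*Proof.* We have $z^k=\pi z^j+\sum_p\beta_ps^{p+1}$ with $\beta_p=\alpha_p\pi_{p+1,k}$. Since $1-|1-\alpha_p|\ge\delta\alpha_p/4$, telescoping gives $\sum|\beta_p|\le C(1-|\pi|)$. This proves the first two formulas. By (2.2),

$$x^k=\pi x^j+(1-\pi)\hat x^k+\pi(\hat x^k-\hat x^j)-\tau P\textstyle\sum_p\beta_ps^{p+1}.$$

Each of the last two terms has norm at most $\tau\sum|\beta_p|$. □

### 2.2 Exposing the Random Projector

Fix a deterministic step sequence of length $K\le\tau^{-0.501}$. Put $\sigma=\operatorname{sign}x^\dagger$ and $\sigma^k=\operatorname{sign}\hat x^k$, and define

$$M_k=\{i:\sigma_ix^p_i>0\text{ for }1\le p\le k\},\qquad J_k=\{i\in M_k:\sigma_is^{k+1}_i\le\tfrac12\}.$$

The components in $M_k$ have never reached zero. Those in $J_k$ first reach it in step $k$, with a definite overshoot.

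Put $s^{-1}=\bar x$, $s^0=\sigma$, $V_{-2}=\{0\}$, and

$$V_k=V_{k-1}+\operatorname{span}\{s^k,Ps^k\},\qquad U_k=V_k+\operatorname{span}\{\mathbf 1,s^{k+1}\}.$$

The space $V_k$ is invariant under $P$. For $k\ge0$ it contains $x^k,y^k,z^k$, and $x^{k+1}\in U_k$.

The next lemma uses the conditioning technique of Bolthausen [6] and Bayati and Montanari [3], in its form for orthogonally invariant matrices [17].

**Lemma 2.3.** *On an extended probability space there are standard Gaussian vectors $g_{-1},\dots,g_K$ and $g'_1,\dots,g'_K$ such that the following hold with probability at least $1-\exp(-cn^{0.6})$. In (b)–(d), $-2\le j<K$ is arbitrary, and $e^\perp$ is the component of $e$ orthogonal to $V_j$.*

*(a) For some $\lambda_k,\lambda_k'=\rho+O(\tau)$ and $c\le\mu_k\le C$,*

$$Ps^k\in V_{k-1}+\lambda_ks^k+\mu_k\operatorname{dist}(s^k,V_{k-1})\,g_k,\qquad P\sigma^k\in V_k+\lambda'_k\sigma^k+\mathbb Rg'_k.$$

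*Moreover, $\|\sum\omega_kg_k\|\le2|\omega|$ for all $\omega$.*

*(b) Let $G=[g_{j+1},\dots,g_K]$ or, if $j\ge0$, $G=[g_{j+1},g'_{j+1}]$. Consider any system of at most ten inequalities $(v+G\omega)_i>0$ or $(v+G\omega)_i\ge0$, each with its own $v\in U_j$ and $\omega$. The fraction of indices satisfying the system is within $\tau^2$ of its expectation when $G$ is replaced by an independent standard Gaussian matrix.*

*(c) If $e$ is a multiple of $s^{j+1}$ plus a vector supported on a set $I$ with $|I|\le T^{0.6}$, then*

$$\big|\|Pe^\perp\|^2-\rho\|e^\perp\|^2\big|\le T^{1/4}\|e^\perp\|^2.$$

*(d) If $j\ge0$, and $e=s^{j+1}$ or $e=\operatorname{sign}v$ with $v\in U_j$, then*

$$\|(Pe^\perp-\rho e^\perp)_{J_j}\|\le C(|J_j|^{1/2}+\tau)\|e^\perp\|.$$

*Proof.* We build a filtration $\mathcal F_k$ that determines $V_k$ and $P|_{V_k}$, and given which $P|_{V_k^\perp}$ is a uniformly random projector of rank $m-\frac12\dim V_k$. Then $s^{k+1}$, $U_k$ and $J_k$ are $\mathcal F_k$-measurable.

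If $s^k\in V_{k-1}$, take $g_k$ independent of everything. Otherwise, let $u$ be the normalized component of $s^k$ orthogonal to $V_{k-1}$. By rotation invariance,

$$Pu=\lambda u+\sqrt{\lambda(1-\lambda)}\,\xi, \tag{2.5}$$

where $\xi$ is uniform on the unit sphere of $(V_{k-1}+\mathbb Ru)^\perp$. Given $(\lambda,\xi)$, the restriction of $P$ to $V_k^\perp$ is again uniform.

Multiply $\xi$ by an independent radius $\chi$, distributed as the norm of a standard Gaussian vector in its subspace. Add an independent standard Gaussian vector in $V_{k-1}+\mathbb Ru$. The sum $g_k$ is standard Gaussian and independent of $\mathcal F_{k-1}$. Adjoin $\lambda$ and $g_k$ to obtain $\mathcal F_k$.

Modulo $V_{k-1}$ we have $\xi=(g_k-\langle g_k,u\rangle u)/\chi$. Except with probability $Ce^{-cn\tau^2}$, the numbers $\lambda-\rho$, $\chi-1$ and $\langle g_k,u\rangle$ are $O(\tau)$. The same construction, applied separately to $\sigma^k$ and $V_k$, gives $g_k'$ independent of $\mathcal F_k$. Together with the usual norm bound for Gaussian matrices [19], this proves (a).

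For the other parts, condition on $\mathcal F_j$.

(b) The rows of $G$ are independent. By Sauer's lemma, the systems select at most $(n+1)^{CK}$ index sets. Symmetrization bounds the expected maximal deviation by $C\sqrt{K\log n/n}=o(\tau^2)$. The bounded differences inequality then gives failure probability $e^{-cn\tau^4}$.

(c) This is the standard restricted isometry argument [2]. For fixed $e$, the inequality with half the tolerance fails with probability at most $2e^{-cn\sqrt T}$. A union bound over supports and nets costs a factor $\exp(CnT^{0.6}\ell)$, and $T^{0.6}\ell=o(\sqrt T)$.

(d) There are at most $(n+1)^{CK}$ such vectors $e$. Apply (2.5) to each of them. By concentration on the sphere, $\|\xi_{J_j}\|\le C(|J_j|^{1/2}+\tau)$ except with probability $e^{-cn\tau^2}$.

Since $n\tau^4\ge n^{0.6}$ and $K\le n^{0.06}$, a union bound finishes the proof. □

Until the end of Section 3.3 we work on this event. Part (b) implies the anti-concentration bound

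$$|\{i:|(v+G\omega)_i|\le\eta\}|\le\eta/|\omega|+\tau^2\qquad(v\in U_j,\ \omega\neq0). \tag{2.6}$$

By (a), $x^\dagger=\lambda_{-1}\bar x+\mu_{-1}\|\bar x\|g_{-1}$. Let

$$\mathcal L=\operatorname{span}\{\bar x,\sigma,g_{-1},\dots,g_K\}.$$

Again by (a), each $v\in V_k$ agrees on $M_k$ with some $\tilde v\in\mathcal L$. Part (b) with $j=-2$ applies to elements of $\mathcal L$, after splitting the indices by the sign of $x^\dagger$.

**Lemma 2.4.** *(i) For $v\in\mathcal L$ and $|I|=1-o(1)$, the numbers $\|v\|$, $\|v_I\|$ and the Euclidean norm of the coefficients of $v$ agree up to constant factors. Also, $|v_i|\le\ell\|v\|$ outside a set of size $C\tau^2$.*

*(ii) If $|M_k|=1-o(1)$ and $v\in V_k$, then $|v_i|\le C\ell\|v\|$ on $M_k$, outside a set of size $C\tau^2$.*

*(iii) If $e$ vanishes on a set $I\subseteq M_k$ with $|I|=1-o(1)$, then $\operatorname{dist}(e,V_k)\ge c\|e_{M_k}\|$.*

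*Proof.* (i) Normalize the coefficients of $v$. Consider a uniformly random index and independent Gaussian variables in place of the $g_k$. The Gram matrix of $(\bar x,\sigma,g_{-1})$ is uniformly positive definite, because $\sigma=\operatorname{sign}g_{-1}$ where $\bar x=0$, and $0<\kappa<1$. The remaining Gaussian variables are independent of these.

By the Paley–Zygmund inequality and (b), $|v_i|\ge c$ on a set of size at least $c$. This gives the lower bound for $\|v_I\|$. The upper bound follows from (a), and the tail bound from (b).

(ii) Apply (i) to $\tilde v$.

(iii) For $v\in V_k$, part (i) gives $\|\tilde v\|\le C\|v_I\|\le C\|v-e\|$. Hence $\|e_{M_k}\|\le\|v-e\|+\|\tilde v\|\le C\|v-e\|$. □

In particular, $P\sigma$ is a combination of $\bar x,\sigma,g_{-1},g_0$ with bounded coefficients, and the coefficient of $g_0$ is at least $c$.

## 3 The Lower Bound

In Sections 3.1–3.3, the fixed step sequence is assumed to be admissible.

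### 3.1 The Length of a Single Step

For $k\ge1$, put $\check x^k=\vartheta_kx^k$, where $\vartheta_k=1/(1-\pi_{0,k})$ if all earlier steps are short, and $\vartheta_k=1$ otherwise. Put $\check x^0=x^\dagger$.

**Lemma 3.1.** *We have $h_k\le C\sqrt\tau$ for all $k<K$, and $|J_k|\ge ch_k$ whenever $h_k\ge\tau^{0.7}$. Moreover,*

$$\|\check x^k-\hat x^k\|\le C\tau^{3/4}\quad(k\le K),\qquad1-|M_K|\le CT^{2/3}. \tag{3.1}$$

*Proof.* Assume inductively that $h_p\le\tau^{0.49}$ for $p<k$. By (2.4) and Lemma 2.2,

$$\|\check x^p-\hat x^p\|\le C\tau^{0.745}\qquad(p\le k). \tag{3.2}$$

By (2.2), the componentwise maximum of $|\check x^p-x^\dagger|$ over $p\le k$ has norm at most $T_k+C\sqrt K\tau^{0.745}\le CT$. Outside $M_k$, this maximum is at least $|x^\dagger_i|$. Applying (2.6) and Markov's inequality at level $T^{2/3}$ gives $1-|M_k|\le CT^{2/3}$.

Suppose that $h=h_k\ge\tau^{0.7}$. Since $y^k\in V_k$, (2.3) and Lemma 2.3(c) give

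$$\operatorname{dist}(s^{k+1},V_k)\le C\sqrt{\tau/h}. \tag{3.3}$$

*Step 1: $h=o(1)$.* Suppose that $h$ stays above a positive constant as $\tau\to0$. By (3.3), $s^{k+1}$ is within $o(1)$, on $M_k$, of an element of $\mathcal L$ with bounded coefficients. Its Gaussian coefficients have norm $o(1)$, since otherwise (b) would make it exceed $2$ on a fixed positive fraction of the indices. Hence

$$s^{k+1}=\beta_1\bar x+\beta_2\sigma+o(1).$$

Put $\beta=\beta_1+1/h$. Since $x^k=x^\dagger+o(1)$ and $y^k=Ps^{k+1}+o(1)$, we have

$$y^k+x^k/h=\beta x^\dagger+\beta_2P\sigma+o(1).$$

The second inequality in (2.3) therefore gives $|\beta|+|\beta_2|\ge c$. On the other hand, (2.1) gives, on the indices with $\bar x_i=0$,

$$\beta_2\sigma=\operatorname{clip}(\beta x^\dagger+\beta_2P\sigma)+o(1).$$

If $\beta_2$ stays away from zero, the clipped vector equals $-\operatorname{sign}\beta_2$ wherever $0<g_{-1,i}\le1$ and $g_{0,i}$ is sufficiently negative. These indices form a fixed positive fraction, which is impossible. So $\beta_2=o(1)$. Then $\operatorname{clip}(\beta x^\dagger)=o(1)$ on $\{\bar x_i=0\}$, so $\beta=o(1)$. This is a contradiction.

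Consequently $x^{k+1}=x^\dagger+o(1)$, $|M_{k+1}|=1-o(1)$ and $y^k=P\sigma+o(1)$.

*Step 2: $|J_k|\ge ch$.* Choose $\tilde y^p\in\mathcal L$ agreeing with $y^p$ on $M_p$. Put $\tilde x^0=0$ and $\tilde x^{p+1}=\tilde x^p+h_p(\tilde y^p-\sigma)$. By induction, $\tilde x^p=x^p$ on $M_p$, and

$$M_k=\{i:\sigma_i\tilde x_i^p>0\text{ for }1\le p\le k\}.$$

Define elements of $\mathcal L$ by

$$\Delta^0=x^\dagger-\tilde x^k-T_kQ\sigma,\qquad\Delta^p=\vartheta_p\tilde x^p-\tilde x^k-(T_k-T_p)Q\sigma\quad(1\le p<k).$$

By (2.2), (2.4), (3.2) and Lemma 2.4(i),

$$\|\Delta^p\|\le CT^{1/3}(T_k-T_p)+C\tau^{0.745}=o\big((T_k-T_p+h)/\ell\big).$$

Thus, outside a set of size $CK\tau^2=o(h)$, we have $|\Delta^p_i|\le T_k-T_p+h/4$ for all $p$. Consider an index outside this set with

$$\bar x_i=0,\quad g_{-1,i}>0,\quad(P\sigma)_i\le0,\quad\tilde y^k_i\le0,\quad h/4<\tilde x_i^k\le h/2. \tag{3.4}$$

Then $\sigma_i=1$ and $(Q\sigma)_i\ge1$, so $\tilde x_i^p>0$ for $1\le p\le k$. Hence $i\in M_k$, and (2.1) shows that $i\in J_k$.

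By (b), it remains to show that (3.4) has probability at least $ch$ for independent Gaussian variables. Where $\bar x=0$ and $\sigma=1$, regard the elements of $\mathcal L$ as affine functions of $g_{-1}\in[0,1]$. With probability at least $c$ over the other Gaussian variables, the inequalities

$$-C\le P\sigma\le-1,\qquad|\tilde y^k-P\sigma|\le1,\qquad|\Delta^0|\le T_k+h/4$$

hold on this whole interval. Indeed, the first holds when $g_0$ lies in a suitable bounded interval, and the other two fail with probability $o(1)$.

On this event, $\tilde x^k=x^\dagger-T_kQ\sigma-\Delta^0$ is at most $h/4$ at $g_{-1}=0$, exceeds $h/2$ at $g_{-1}=1$, and has bounded slope. So (3.4) holds for $g_{-1}$ in an interval of length at least $ch$.

*Step 3: conclusion.* Apply Lemma 2.4(iii) to $e=\sigma-s^{k+1}$, which vanishes on $M_{k+1}$. With (3.3), this gives $ch\le|J_k|\le C\tau/h$. Hence $h\le C\sqrt\tau$, which closes the induction. Repeating the first paragraph with this bound proves (3.1). □

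**Lemma 3.2.** *Every long step satisfies $\|z^k-s^{k+1}\|\le C\alpha_k^{-1/2}$ and $\|z^{k+1}\|\le C\tau^{-1/4}$.*

*Proof.* On $M_K$, the vector $v=z^k-s^{k+1}$ agrees with a combination of $\bar x$ and $\sigma$. Write $v=v^\perp+\beta_1P\bar x+\beta_2Q\bar x$ with $v^\perp\perp V_{-1}$. Lemma 2.3(c) with $j=-1$ gives $\|v-\beta_2Q\bar x\|\le C\|Pv\|$.

On $M_K$, the vector $v-\beta_2Q\bar x$ agrees with an element of $\mathcal L$ whose $g_{-1}$-coefficient is $\beta_2\mu_{-1}\|\bar x\|$. By Lemma 2.4(i), $|\beta_2|\le C\|Pv\|$. Thus $\|v\|\le C\|Pv\|$, and (2.3) gives the first claim. The second follows from the recursion for $z^k$ and $\alpha_k\le C\tau^{-1/2}$. □

The next lemma shows that later steps cannot cancel the Gaussian term created by a long step.

**Lemma 3.3.** *Let $h_j\ge\tau^{0.7}$, $a=h_j^{3/2}$ and $j<k\le K$. Every $u\in V_k$ has the form*

$$u=v+\sum_{p=j+1}^k(\beta_ps^p+\omega_pg_p),\qquad v\in V_j. \tag{3.5}$$

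*If $\|u-\hat x^k\|=o(a)$, then $|\omega|\ge ca$ in every such representation.*

*Proof.* The representation follows from Lemma 2.3(a). Let $\perp$ refer to $V_j$, and put $\Lambda=\sum_{p<k}h_p(\sigma-s^{p+1})$. In component $i$, every nonzero summand has the sign $\sigma_i$. Hence $|\Lambda_i|\ge h_j/2$ on $J_j$, while $\Lambda$ vanishes on $M_K$. Lemmas 2.4(iii) and 3.1 give $\|\Lambda^\perp\|\ge ca$.

By (2.2), $(\hat x^k)^\perp=Q\Lambda^\perp$. The vector $e=\sum\beta_p(s^p-\sigma)$ also vanishes on $M_K$, and

$$\|Q\Lambda^\perp-e^\perp\|\le\eta:=2|\omega|+\|u-\hat x^k\|.$$

Applying $P$ gives $\|Pe^\perp\|\le\eta$. Lemma 2.3(c) now gives first $\|e^\perp\|\le C\eta$ and then $\|\Lambda^\perp\|\le C\eta$. □

### 3.2 Components at Zero

Put $\varepsilon=(1-\rho)/16$ and

$$D=\{i:|x_i^\dagger|\le\varepsilon T,\ |(P\sigma-\rho\sigma)_i|\le\varepsilon\}.$$

By Lemma 2.3(b) and the form of $P\sigma$, we have $cT\le|D|\le CT$. Apply Lemma 2.3(c) with $j=-2$ to vectors supported on $D\cup M_K^c$. For $e=s^{k+1}-\sigma$ it gives

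$$\|(Pe-\rho e)_D\|\le CT^{1/4}T^{1/3}=o(|D|^{1/2}).$$

Hence $\|(Qs^{k+1}-(1-\rho)s^{k+1})_D\|\le2\varepsilon|D|^{1/2}$. Now use $s_i^{k+1}\in\partial|\check x_i^{k+1}|$ together with (2.2) and (3.1). For every $I\subseteq D$ we obtain

$$\|\check x_I^{k+1}\|_1-\|\check x_I^k\|_1\le-(1-\rho)h_k\big(\|s_I^{k+1}\|^2-\tfrac18|D|\big)+C\tau^{3/4}. \tag{3.6}$$

**Lemma 3.4.** *If $T_K\ge T$, there are steps $j<j'<K$ such that*

$$h_j,\,h_{j'}\ge\tfrac14\tau^{0.502},\qquad j'-j\le R:=C\tau^{-0.002},\qquad|S|\ge\tfrac12|D|, \tag{3.7}$$

*where $S=\{i\in D:x_i^{j+1}=0\}$.*

*Proof.* Sum (3.6) with $I=D$. Since $\|x_D^\dagger\|_1\le\varepsilon T|D|$ and $K\tau^{3/4}=o(T^2)$, we get

$$\textstyle\sum_kh_k\|s_D^{k+1}\|^2\le\frac14T_K|D|.$$

So the steps with $\|s_D^{k+1}\|^2\le|D|/2$ contribute at least $T_K/2$ to $T_K$. After each of them, at least half of the components in $D$ are zero.

Discarding the steps with $h_k<\tau^{0.502}/4$ loses at most $T/4$. Since $h_k\le C\sqrt\tau$, at least $c\tau^{-0.499}$ steps remain. Two of them are at most $C\tau^{-0.002}$ apart. □

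### 3.3 Two Such Steps Cannot Be Close

**Lemma 3.5.** *No steps $j<j'$ satisfy (3.7).*

*Proof.* Suppose that they exist. Write

$$J=J_j,\qquad\sigma'=\operatorname{sign}\hat x^{j+1},\qquad a=h_j^{3/2}\ge c\tau^{0.753}.$$

"On most of $J$" means outside a subset of size $o(|J|)$. Since $|J|\ge ch_j$, a vector of norm $o(a)$ has components $o(h_j)$ on most of $J$.

We will show that almost all components keep the signs $\sigma'$ up to step $j'$. By (3.6), the steps must then be small.

*Step 1: the components in $J$ rebound.* We have $\tau y^{j+1}=(\tau-h_j)y^j+h_jPs^{j+1}$. With $e=s^{j+1}$ and $\perp$ referring to $V_j$, this becomes

$$\tau y^{j+1}/h_j=\rho(s^{j+1}-\sigma)+(Pe^\perp-\rho e^\perp)+v,\qquad v\in V_j.$$

By (2.4), (3.1) and (3.3), $\|v\|\le CT^{1/3}$. By Lemmas 2.3(d) and 2.4(ii), the last two terms are $o(1)$ on most of $J$. The same is true of $z^j-\sigma\in V_j$, whose norm is at most $CT^{1/3}$ by Lemma 3.2.

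Also, $\sigma_ix_i^{j+1}\le0$ on $J$. Thus, on most of $J$,

$$\sigma_i\hat x_i^{j+1}\le\sigma_i\tau y_i^{j+1}\le-\rho h_j/4,\qquad|z_i^{j+1}|\ge\alpha_j/4. \tag{3.8}$$

In particular, $\tau\|y^{j+1}\|\ge ca$.

*Step 2: the short steps that follow.* Let $l$ be the first index with $|\pi_{j+1,l}|\le\tau^{0.1}$. For $j<p<l$, Lemma 2.2 gives inductively $\|y^p\|\ge c\tau^{-0.9}a-C$, so step $p$ is short by (2.4). Since step $j'$ is long, $l$ exists and $j+2\le l\le j'$. Moreover, $\tau\|y^l\|\le C\tau^{0.85}$.

For $j+2\le p<l$, Lemma 2.2 gives

$$\frac{x^p}{1-\pi_{j+1,p}}=u^p+O(R\tau),\qquad u^p:=\hat x^{j+1}+\frac{\pi_{j+1,p}}{1-\pi_{j+1,p}}\,x^{j+1}.$$

Call an index $i$ *regular at time* $k\ge l$ if

$$x_i^pu_i^p>0\quad(j+2\le p<l),\qquad\sigma_i'x_i^p>0\quad(l\le p\le k).$$

Let $B_k$ be the set of the other indices.

By Lemma 3.3, $\hat x^{j+1}$ and each $u^p$ are sums of an element of $U_j$ and $\omega g_{j+1}$, with $|\omega|\ge ca$. Also, $x^l=\hat x^{j+1}+O(\tau^{0.85})$. Applying (2.6) and Markov's inequality at level $\tau^{0.81}$ gives

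$$|B_l|\le CR\tau^{0.057}. \tag{3.9}$$

For a regular index, the vector $(s_i^{j+2},\dots,s_i^k)$ is determined by the signs of an affine function of one variable at no more than $R$ fixed points. It therefore takes at most $CR$ values. Apply (2.6) to each value. For any $u$ of the form (3.5) with $|\omega|\ge ca$, we obtain

$$|\{i\notin B_k:|u_i|\le\eta\}|\le CR(\eta/a+\tau^2). \tag{3.10}$$

*Step 3: the induction.* We prove the following claim for $l\le k\le j'$:

$$|B_k|\le\tau^{0.03}\quad\Longrightarrow\quad h_k\le\tau^{0.746}\ \text{ and }\ |B_{k+1}|\le|B_k|+C\tau^{0.041}. \tag{3.11}$$

Since $R\tau^{0.041}=o(\tau^{0.03})$, (3.9) and (3.11) give $h_{j'}\le\tau^{0.746}$. This contradicts (3.7), so it remains to prove the claim.

Assume $|B_k|\le\tau^{0.03}$. Then

$$\|s^p-\sigma'\|\le C\tau^{0.015}\qquad(l\le p\le k), \tag{3.12}$$

and so $\|s_S^p\|^2\ge|D|/4$ for these $p$. Sum (3.6) with $I=S$, starting from $x_S^{j+1}=0$. The steps before $l$ contribute at most $2R\tau$ to $T_k$. We get

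$$t:=T_k-T_{j+1}\le CR\tau^{3/4}/|D|\le\tau^{0.746}. \tag{3.13}$$

By (2.4) and Lemma 2.2, $\tau\|y^p\|\le C\tau^{0.85}$ for $l\le p\le k$. For the same $p$, (2.2) and (3.12) give

$$x^p=\hat x^{j+1}-(T_p-T_{j+1})Q\sigma'+O(t\tau^{0.015}+\tau^{0.85}). \tag{3.14}$$

Suppose first that $h_k<\tau^{0.85}$. Whether the step is short or long, $\|x^{k+1}-x^k\|\le C\tau^{0.85}$. An index that ceases to be regular has $|x_i^k|\le|x_i^{k+1}-x_i^k|$. Lemma 3.3 applies to $u=x^k$. By (3.10) and Markov's inequality at level $\tau^{0.81}$, these indices form a set of size at most $C\tau^{0.055}$. This proves (3.11) in this case.

In the remaining steps, assume $h_k\ge\tau^{0.85}$.

*Step 4: most of $J$ has not returned to zero.* We show that

$$t\,|(Q\sigma')_i|=o(h_j)\quad\text{on most of }J. \tag{3.15}$$

This is immediate if $t\le\tau^{0.76}$, because then $t=o(a)$. So assume $t>\tau^{0.76}$. By Lemma 2.3(a),

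$$w:=\hat x^{j+1}-tQ\sigma'+(1-\lambda'_{j+1})t\sigma'=v+\omega_1g_{j+1}+\omega_2g'_{j+1},\qquad v\in U_j.$$

Since $x^{j+1}\in U_j$ and $\|w-x^{j+1}\|\le C\tau^{0.746}$, (2.6) gives $|\omega|\le C\tau^{0.746}$.

On regular indices, $\sigma_i'x_i^k>0$. By (3.14) with $p=k$ and Markov's inequality, $\sigma_i'w_i>ct$ outside a set of size $C\tau^{0.03}$.

For a real number $v_i$ and $Z\sim N(0,|\omega|^2)$,

$$\Pr\big(\operatorname{sign}(v_i+Z)\ne\operatorname{sign}v_i\big)\le C(1+|\omega|/t)\Pr\big(|v_i+Z|\le ct\big).$$

This holds because the standard normal hazard rate is bounded below on $[0,\infty)$. Average over $i$ and apply Lemma 2.3(b) to both sides. With $e=\operatorname{sign}v$, we obtain

$$t^2\|\sigma'-e\|^2\le Ct(t+|\omega|)\tau^{0.03}\le C\tau^{1.522}=o(a^2).$$

So $tQ(\sigma'-e)$ is $o(h_j)$ on most of $J$.

Finally, $Pe$ is the sum of $\rho e$, of $Pe^\perp-\rho e^\perp$, and of a vector in $V_j$ of norm at most $1$. By Lemmas 2.3(d) and 2.4(ii), $|(Qe)_i|\le C\ell$ on most of $J$. Since $t\ell=o(h_j)$, (3.15) follows.

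The componentwise maximum over $p$ of the errors in (3.14) has norm at most $C\sqrt R\,\tau^{0.761}=o(a)$. Combining this with (3.8) and (3.15), we find that on most of $J$,

$$s_i^p=\sigma_i'\qquad(l\le p\le k). \tag{3.16}$$

*Step 5: the long step also keeps the signs.* Put $\pi=\pi_{j+1,k}$. For every index satisfying (3.16), the recursion for $z^p$ gives

$$z_i^k-\sigma_i'=\pi_{l-1,k}(z_i^{l-1}-\sigma_i')=\pi\big(z_i^{j+1}+O(\tau^{-0.1})\big). \tag{3.17}$$

The second equality uses Lemma 2.2 and $|\pi_{j+1,l-1}|>\tau^{0.1}$.

By (3.8) and (3.17), $|z_i^k-s_i^{k+1}|\ge|\pi|\alpha_j/8-2$ on most of $J$. But Lemma 3.2 gives $\|z^k-s^{k+1}\|\le C\tau^{0.075}$. Therefore

$$|\pi|\le C\tau^{0.075}/(\alpha_j\sqrt{h_j})=C\tau^{1.075}/a\le C\tau^{0.322}.$$

Now apply (3.17) to the regular indices, and use $\|z^{j+1}\|\le C\tau^{-1/4}$. This gives

$$\|(s^{k+1}-\sigma')_{B_k^c}\|\le C\tau^{0.072}. \tag{3.18}$$

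Thus (3.12) also holds for $p=k+1$. The argument for (3.13) then gives $h_k\le\tau^{0.746}$.

It remains to count the indices that cease to be regular. Put

$$f=x^k+h_k(y^k-s^k)=x^{k+1}+h_k(s^{k+1}-s^k).$$

A representation (3.5) of $f\in V_k$ gives one of $x^{k+1}$ with the same Gaussian coefficients. By (2.4), $\|x^{k+1}-\hat x^{k+1}\|=o(a)$. Hence Lemma 3.3 shows that (3.10) applies to $f$.

An index that ceases to be regular has $|s_i^{k+1}-\sigma_i'|=\min(2,|f_i|/h_k)$. There are two cases.

- By (3.10), those with $|f_i|\le\tau^{0.05}h_k$ form a set of size at most $CR\tau^{0.043}\le C\tau^{0.041}$.
- By (3.18), the others form a set of size at most $C\tau^{0.044}$.

This proves (3.11) and the lemma. □

### 3.4 Proof of Theorem 1.1

Fix a sequence in the family of Lemma 2.1. By Lemmas 3.1, 3.4 and 3.5, except with probability $\exp(-cn^{0.6})$, its admissibility implies

$$\max_{k<K}h_k\le C\sqrt\tau,\qquad T_K<T. \tag{3.19}$$

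The family has at most $\exp(n^{0.2})$ members. So this implication holds for all of them with probability at least $1-e^{-\sqrt n}$.

Now take any descent run and use induction on $K$. If $T_{K-1}\le T$, Lemma 2.1 provides an admissible sequence $\tilde\alpha$, which satisfies (3.19). In particular $\tilde\alpha_k<\tau^{-2}$, so $\alpha_k\le\tilde\alpha_k$ for all $k<K$. Hence the run itself satisfies (3.19).

Finally, (2.2) and Lemma 2.3(c) with $j=-2$ give

$$\|x^K-\bar x\|\ge\|Q\bar x\|-\|Qx^K\|\ge\big(\sqrt{1-\rho}-o(1)\big)\|\bar x\|-T.\qquad\square$$

## 4 Application in Compressive Sensing: Comparison with FISTA

**Corollary 4.1.** *For each $\rho\in(0,1)$ there is $\kappa_0>0$ with the following property. Fix $0<\kappa\le\kappa_0$ and $\delta\in(0,1)$, let $\tau$ be sufficiently small, and let $n\ge\tau^{-10}$. In the ensemble of Section 1.2, with probability at least $1-2e^{-\sqrt n}$:*

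*(i) every minimizer of (1.1) has relative error $O(\tau)$ with respect to $\bar x$;*

*(ii) the $k$-th iterate of FISTA, with unit step and started at zero, has relative error $O\big(\tau+1/(\tau k^2)\big)$;*

*(iii) every descent run, including SA-PC without continuation, has relative error at least $\sqrt{1-\rho}-o(1)$ for all $k\le\tau^{-0.501}$.*

*Proof.* We use the theorem of Kashin [13] and Garnaev and Gluskin [10]. It gives $\nu=\nu(\rho)\in(0,1)$ such that, with probability at least $1-e^{-cn}$, a uniformly random subspace of codimension $\lfloor\rho n\rfloor$ satisfies $\|v\|_1\ge2\nu\|v\|$ for all its vectors.

Take $\kappa_0=\nu^2/4$. For $v\in\ker A$,

$$\|\bar x+v\|_1\ge\|\bar x\|_1+\|v\|_1-2\sqrt\kappa\,\|v\|\ge\|\bar x\|_1+\nu\|v\|.$$

So Theorem 1.1 applies and gives (iii).

For any $x$, put $p=\|P(x-\bar x)\|$. Then

$$\phi(x)-\phi(\bar x)\ge\tfrac12p^2-\tau p+\nu\tau\|Q(x-\bar x)\|\ge\nu\tau\|x-\bar x\|-2\tau^2. \tag{4.1}$$

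This proves (i). By [4, Theorem 4.4], FISTA satisfies $\phi(x^k)-\phi(x^*)\le2\|x^*\|^2/(k+1)^2$ for any minimizer $x^*$. Together with (i) and (4.1), this proves (ii). □

## 5 Concluding Remarks

On this standard ensemble, no choice of $r^k$ that passes the test of Shen and Wang gives their method the dependence on $\tau$ that FISTA has. The gap is a power of $1/\tau$, and it appears on almost every instance.

The result is asymptotic. The threshold $\tau_0$ produced by the proof is extremely small, so the theorem does not predict running times at the problem sizes in [18]. The proof uses orthonormal rows, whereas the experiments in [18] use normalized rows and noisy data. Nothing is claimed for continuation, for nonmonotone line searches, or for methods with a correction step, such as PC methods I and II in [18].

The exponent $0.501$ has not been optimized, and we have not determined the sharp one. By (4.1) and the $O(1/k)$ bound for ISTA [4], it is at most $1$. The residual $h^{3/2}$ created by a long step equals the threshold $\tau$ of a unit step when $h=\tau^{2/3}$. This suggests the exponent $2/3$, which remains a conjecture.
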